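# Shrinkage Tuning Parameter Selection under Componentwise Moment Conditions: The Sample Size That BIC Needs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li and Leng (2009) proposed a modified BIC for linear regression with a diverging number of random predictors, about which they assumed only componentwise moments and a lower bound on the covariance matrix. We determine the order of the sample size that this criterion needs in that setting. Suppose that the errors are normal, that the $d$ predictors have bounded moments of order $q>2$, and that $d_0$ of them are relevant, with coefficients at least $\beta_{\min}$ in absolute value. Suppose also that the penalty per parameter $A_n$ satisfies $\log(ed)\ll A_n\ll n\min\{\beta_{\min}^2,1/d_0\}$. Put
$$N=d_0^{\,q/(q-2)}\min\Big\{(d/d_0)^{1/(q-1)},\ d_0\log(ed)/\log(ed_0)\Big\}.$$
If $n/N\to\infty$, the criterion, applied to models of size at most $n/2$, is selection consistent. This holds for best subset selection, for the globally minimized SCAD and MCP with standardized columns, and for a variant computed by $O(\log^3 n)$ weighted LASSO fits. If $n/N\to0$, there are uncorrelated predictors and coefficients satisfying the same assumptions for which the criterion fails for best subset selection. When $d$ is at most polynomial in $n$, it then fails for the global SCAD and MCP as well. With four moments and $d=n$, the critical model size is $n^{2/5}$.

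KEY WORDS: BIC; Diverging Number of Parameters; Heavy-Tailed Predictors; MCP; SCAD; Sparse Eigenvalue

## 1. INTRODUCTION

Shrinkage methods such as the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) are standard tools for selecting among many predictors. The model they return depends on a tuning parameter, which is often chosen by a version of the BIC (Schwarz, 1978). For a fixed dimension, this practice was justified by Wang, Li and Tsai (2007).

Wang, Li and Leng (2009), henceforth WLL, let the dimension $d$ diverge and multiplied the BIC penalty by a factor $C_n\to\infty$. Their errors are normal. Their predictors are random, with bounded componentwise fourth moments and a covariance matrix whose smallest eigenvalue is bounded away from zero. They state that the criterion is selection consistent if $d<n^{\kappa^*}$ for some $\kappa^*<1$ and $C_nd\log n\ll n\min\{1,\beta_{\min}^2\}$. For shrinkage estimators they further assume that some tuning parameter gives the true model with negligible bias.

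Later work allows $d>n$ and much weaker signals; see Chen and Chen (2008), Kim, Kwon and Choi (2012), Luo and Chen (2013), Fan and Tang (2013), and Wang, Kim and Li (2013). These papers impose eigenvalue or identifiability conditions on the realized design matrix. For Gaussian predictors, Gao and Aragam (2025) obtain the optimal sample size. None of these results says when the population conditions of WLL are enough.

One can try to fill this gap with lower bounds for sample eigenvalues (van de Geer and Muro, 2014; Oliveira, 2016; Lecué and Mendelson, 2017). Those bounds depend on the tails of linear combinations of the predictors, which componentwise moments control poorly. With four moments and a true model of size $d_0$, Oliveira's inequality and a union bound over models require $n\gg d_0^3\log(ed/d_0)$. A Frobenius norm calculation requires $n\gg d^2$. These are the best conditions we can extract from earlier work. Fan, Wang and Zhu (2021) treat componentwise fourth moments by truncating the data, but the BIC uses the data as they are.

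In this article we find the correct order. With four moments it is
$$\min\big\{d_0^{5/3}d^{1/3},\ d_0^3\log(ed)/\log(ed_0)\big\},$$
and we give the corresponding formula for every moment order $q>2$. Above this order, the criterion of WLL with a suitable $C_n$ is consistent as soon as $n\beta_{\min}^2\gg\log(ed)$. The dimension may grow exponentially in a power of $n$, and the largest eigenvalue is unrestricted. For the global SCAD and MCP, the existence of a good tuning parameter is proved rather than assumed. Below this order, we construct examples in which the criterion fails. The construction also shows that the consistency statement of WLL is not correct for $\kappa^*\ge1/2$. For $\kappa^*<1/2$ it is a special case of our results.

Section 2 gives the theorems, Section 3 illustrates them, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. BIC UNDER COMPONENTWISE MOMENTS

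### 2.1. The BIC Criterion

We observe $n$ independent and identically distributed pairs satisfying
$$Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad X_i\in\mathbb R^d. \tag{2.1}$$
Throughout, $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$, and $\sigma>0$ is fixed. The dimension $d$, the vector $\beta_0$ and the law of $X_i$ may depend on $n$. The true model is $\mathcal S_T=\{j:\beta_{0j}\ne0\}$, its size is $d_0\ge1$, and $\beta_{\min}=\min_{j\in\mathcal S_T}|\beta_{0j}|$. We write $u_n\ll v_n$ for $u_n/v_n\to0$.

Let $\mathbb Y$ be the response vector and $\mathbb X$ the design matrix, with columns $\mathbb X_j$. Let $\mathrm{SSE}_{\mathcal S}$ be the residual sum of squares of the least squares fit on the columns in $\mathcal S$. The criterion of WLL is
$$\mathrm{BIC}_{\mathcal S}=\log(\mathrm{SSE}_{\mathcal S}/n)+|\mathcal S|A_n/n,\qquad A_n=C_n\log n. \tag{2.2}$$
We minimize it over all models with $|\mathcal S|\le n/2$. This is no restriction when $d\le n/2$, and it uses no knowledge of $d_0$.

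### 2.2. The Main Challenge

We first describe the difficulty informally, for four moments. The normalized sum of $d_0$ uncorrelated predictors can vanish except on an event of probability $d_0^{-2}$. The whole signal is then carried by about $m=n/d_0^2$ observations. Some irrelevant predictors have large entries in just those observations, and a few of them can imitate the signal. The moment bound permits this when $m$ is small compared with both $(d/d_0)^{1/3}$ and $d_0\log(ed)/\log(ed_0)$.

The main task is to prove that no distribution behaves worse. A union bound over models is too crude for this. We instead split each predictor into a bounded part and a remainder. The bounded part is handled by random sparse approximation. For the remainder, we use the fact that a large entry, however large, can do no more than cancel the contribution of its own observation.

### 2.3. Technical Conditions

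Let $\Sigma$ be the covariance matrix of $X_i$ and $\tau_{\min}(\Sigma)$ its smallest eigenvalue. For a fixed $q>2$, define
$$r=\frac q{q-2},\qquad \Lambda=\min\Big\{\Big(\frac d{d_0}\Big)^{1/(q-1)},\ \frac{d_0\log(ed)}{\log(ed_0)}\Big\},\qquad N=d_0^{\,r}\Lambda. \tag{2.3}$$

(C1) For all $j$, $EX_{ij}=0$, $EX_{ij}^2=1$ and $E|X_{ij}|^q\le M$, where $M$ is fixed.

(C2) $\tau_{\min}(\Sigma)\ge\kappa$ for a fixed $\kappa>0$.

(C3) $n/N\to\infty$.

(C4) (a) $\log(ed)\ll A_n\ll n/d_0$; (b) $A_n\ll n\beta_{\min}^2$.

With $q=4$, (C1) and (C2) are the conditions of WLL. Condition (C3) implies $d_0\log(ed)\ll n$, so a $C_n$ satisfying (C4) exists exactly when $n\beta_{\min}^2\gg\log(ed)$. Even for independent Gaussian predictors, $n\beta_{\min}^2$ must be at least of order $\log(d-d_0)$ (Wainwright, 2009). Condition (C4)(b) is the signal condition of WLL with the factor $d$ removed.

The consistency results rest on the following bound. Put $\phi=\kappa/400$.

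**Proposition 1.** *Assume (C1)–(C3) and fix $L\ge1$. With probability tending to one, $n^{-1}\|\mathbb Xv\|^2\ge\phi\|v\|^2$ for all $v$ with at most $Ld_0$ nonzero entries.*

### 2.4. BIC with Unpenalized Estimators

**Theorem 1.** *In model (2.1), under (C1)–(C4),*
$$P\Big(\min_{\mathcal S\ne\mathcal S_T,\ |\mathcal S|\le n/2}\mathrm{BIC}_{\mathcal S}\ \ge\ \mathrm{BIC}_{\mathcal S_T}+\frac{A_n}{4n}\Big)\to1 .$$

The next theorem shows that the order of $N$, including its logarithmic factors, cannot be lowered.

**Theorem 2.** *Let $d_0\le d$ and $A_n$ be any sequences that satisfy (C4)(a) and $n/N\to0$. There exist predictor distributions satisfying (C1), with $M$ depending only on $q$ and with $\Sigma=I$, and coefficients satisfying (C4)(b), such that in model (2.1)*
$$P\Big(\min_{\mathcal S\cap\mathcal S_T=\emptyset,\ |\mathcal S|\le d_0/2}\mathrm{BIC}_{\mathcal S}<\mathrm{BIC}_{\mathcal S_T}\Big)\to1 .$$

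Below the threshold, the true model can therefore lose to a model that contains no relevant predictor at all.

### 2.5. BIC with Shrinkage Estimators

For a family of estimators $\hat\beta_\lambda$, let $\mathcal S_\lambda$ be the support of $\hat\beta_\lambda$, let $\mathrm{SSE}_\lambda=\|\mathbb Y-\mathbb X\hat\beta_\lambda\|^2$, and put
$$\mathrm{BIC}_\lambda=\log(\mathrm{SSE}_\lambda/n)+|\mathcal S_\lambda|A_n/n.$$
Let $\hat\lambda$ minimize $\mathrm{BIC}_\lambda$ subject to $|\mathcal S_\lambda|\le n/2$. Note that $\mathrm{BIC}_\lambda\ge\mathrm{BIC}_{\mathcal S_\lambda}$. The oracle estimator $\hat\beta^o$ is the least squares estimator under $\mathcal S_T$.

Put $\nu_j=\|\mathbb X_j\|/\sqrt n$. By the *global SCAD or MCP estimator* we mean any global minimizer of
$$Q_\lambda(\beta)=n^{-1}\|\mathbb Y-\mathbb X\beta\|^2+\sum_{j=1}^dp_\lambda(\nu_j|\beta_j|),\qquad\lambda>0. \tag{2.4}$$
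Here $p_\lambda(0)=0$. For SCAD, $\dot p_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ with a fixed $a>2$. For MCP, $\dot p_\lambda(t)=(\lambda-t/a)_+$ with a fixed $a>1$.

**Theorem 3.** *Assume model (2.1) and (C1)–(C4).*

*(i) Suppose that a family of estimators has a member $\lambda_n$ with $P(\mathcal S_{\lambda_n}=\mathcal S_T)\to1$ and $\mathrm{SSE}_{\lambda_n}-\mathrm{SSE}_{\mathcal S_T}=o_p(A_n)$. Then, with probability tending to one, every minimizer $\hat\lambda$ satisfies $\mathcal S_{\hat\lambda}=\mathcal S_T$.*

*(ii) For the global SCAD or MCP estimator, with probability tending to one, $\hat\lambda$ exists, $\mathcal S_{\hat\lambda}=\mathcal S_T$ and $\hat\beta_{\hat\lambda}=\hat\beta^o$.*

*Remark 1.* Part (i) follows the scheme of Theorem 3 of WLL, who require $o_p(\log n)$ in place of $o_p(A_n)$. Part (ii) needs no such hypothesis, and no relation between $a$ and $\kappa$. For earlier work on global minimizers with fixed designs, see Kim and Kwon (2012) and Zhang and Zhang (2012).

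A shrinkage path visits few models, so it might avoid the false models of Theorem 2. For polynomially growing $d$, it does not.

**Theorem 4.** *In the setting of Theorem 2, suppose also that $\log d=O(\log n)$. For the same predictors and coefficients, the global SCAD and MCP estimators satisfy $P(\mathcal S_{\hat\lambda}=\mathcal S_T)\to0$.*

Global minimization of (2.4) is difficult in general, so we also give an estimator that uses only convex programs. Let
$$w_j=\Big(1+n^{-1}\sum_i|X_{ij}|^q\Big)^{1/2},\qquad \mathcal J=\{j:\nu_j\le2\},\qquad t_n=\lceil\log_2n\rceil .$$
Start from $b^{(0)}=0$. For $t=0,\dots,t_n$, let $b^{(t+1)}$ minimize
$$\frac1{2n}\|\mathbb Y-\mathbb Xb\|^2+\sum_j\big\{\dot p_\lambda(|b_j^{(t)}|)+2^{-t}\lambda w_j\big\}|b_j| \tag{2.5}$$
over vectors supported on $\mathcal J$, and return the last iterate. The tuning parameter is now the pair $(\lambda,a)$, taken from the grid $\{(2^{-i},2^{j+2}):0\le i,j\le t_n\}$. This takes $(t_n+1)^3$ weighted LASSO fits in all.

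**Theorem 5.** *In model (2.1), under (C1)–(C4), the estimator (2.5) with $(\lambda,a)$ chosen by the BIC has support $\mathcal S_T$ with probability tending to one.*

*Remark 2.* The iteration is based on the local linear approximation of Zou and Li (2008), and its analysis follows the contraction argument of Zhang (2013). The added term $2^{-t}\lambda w_j$ keeps columns with large entries out of the early steps. It then fades, so it does not raise the signal requirement.

## 3. EXAMPLES

The examples are analytical, and both take $q=4$.

*Example 1.* Let $d=\lfloor n^b\rfloor$. Table 1 lists the true model sizes for which (C1), (C2) and (C4) guarantee consistency. The middle column uses the two earlier bounds from Section 1. By Theorems 2 and 4, the orders in the last column cannot be increased.

Table 1: Admissible Model Sizes with Four Moments

| Dimension | Earlier bounds | Theorems 1, 3 and 5 |
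|---|---|---|
| $b<1/2$ | all $d_0\le d$ | all $d_0\le d$ |
| $1/2<b\le4/3$ | $d_0\ll(n/\log n)^{1/3}$ | $d_0\ll n^{(3-b)/5}$ |
| $b>4/3$ | $d_0\ll(n/\log n)^{1/3}$ | $d_0\ll n^{1/3}$ |

*Example 2.* Since $N\le d^2$, the conditions of WLL with $\kappa^*<1/2$ imply (C1)–(C4). Now let $1/2\le\kappa^*<1$. Take $d_0=d=\lfloor n^{\kappa^*}/2\rfloor$, all coefficients equal to one, $C_n=\log\log d$, and the predictors in the first line of (A.8) below. The conditions (C1)–(C4) of WLL all hold.

However, $\mathbb X\beta_0=0$ with probability $(1-d^{-2})^n$. This probability tends to $e^{-4}$ if $\kappa^*=1/2$, and to one if $\kappa^*>1/2$. On this event, deleting a predictor leaves the residual sum of squares unchanged and lowers the BIC, contrary to their Theorem 1. The step that fails in their proof is the convergence of the smallest sample eigenvalue, which componentwise moments do not imply.

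## 4. CONCLUDING REMARKS

The threshold $N$ describes the worst case over the predictors and signals allowed by (C1), (C2) and (C4). Particular distributions, or much stronger signals, may need fewer observations. The lower bounds concern the criterion (2.2), and we do not claim them for all selection procedures. We have not treated the boundary case in which $n$ and $N$ have the same order, nor non-normal errors. Finally, Theorem 4 is proved only for polynomially growing $d$, whereas the other theorems have no such restriction.

## APPENDIX

Write $s=d_0$, $T=\mathcal S_T$ and $\mathcal E=(\varepsilon_1,\dots,\varepsilon_n)^\top$. For $x,y\in\mathbb R^n$ put $\langle x,y\rangle_n=x^\top y/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. Let $H_S$ be the orthogonal projection onto the span of the columns in $S$, and let $\hat{\mathcal E}=(I-H_T)\mathcal E$. The letter $C$ denotes constants depending only on $q$, $M$ and $\kappa$. We write "w.h.p." for "with probability tending to one", and take $n$ large.

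### Appendix A. Proof of Proposition 1

For $\ell\ge1$ define
$$B=(n/\ell)^{1/q},\qquad\delta=B^{2-q}=B^2\ell/n=(\ell/n)^{1/r},\qquad Z_{ij}=X_{ij}1\{|X_{ij}|\le B\},$$
and let $\mathbb Z=(Z_{ij})$.

**Lemma 1.** *Assume (C1), and let $k\ge1$ and $\ell\ge\log(e+d/k)$. With probability at least $1-3e^{-\ell}$,*
$$v^\top\Sigma v\le192\|\mathbb Zv\|_n^2+Ck\delta\quad\text{for all }v\text{ with }\|v\|\le1,\ \|v\|_1\le\sqrt k .$$

For $q=4$ and $\ell$ of order $\log d$, a bound of this type is due to Fan, Wang and Zhu (2021). Our proof combines Maurey's sampling argument, as used for margins by Schapire et al. (1998), with a PAC-Bayesian inequality (Catoni, 2007). Sampling at several scales also appears in Haviv and Regev (2017).

*Proof.* Let $\mathbb P$ denote expectation over one row, and $\mathbb P_n$ the average over the sample. Consider finitely many functions $h_\alpha$ with values in $[0,1]$, and a fixed distribution $\mu_0$ on the index $\alpha$. For $x>0$, each of the following holds with probability at least $1-e^{-x}$, simultaneously for all distributions $\mu$:
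$$E_\mu\big(\tfrac12\mathbb Ph_\alpha-\mathbb P_nh_\alpha\big)\le\frac{\mathrm{KL}(\mu\|\mu_0)+x}n,\qquad E_\mu\big(\mathbb P_nh_\alpha-2\mathbb Ph_\alpha\big)\le\frac{\mathrm{KL}(\mu\|\mu_0)+x}n. \tag{A.1}$$
To see this, let $F_\alpha$ be $n$ times either bracket. Since $e^{-h}\le1-h/2$ and $e^h\le1+2h$ on $[0,1]$, we have $Ee^{F_\alpha}\le1$. Now apply Markov's inequality to $E_{\mu_0}e^{F_\alpha}$ and use $E_\mu F_\alpha\le\mathrm{KL}(\mu\|\mu_0)+\log E_{\mu_0}e^{F_\alpha}$.

Let $\mu_0$ put mass $1/2$ on $0\in\mathbb R^d$ and mass $1/(4d)$ on each signed coordinate vector $\pm\mathbf e_j$. Given $v$, let $\mu$ put mass $|v_j|/\sqrt k$ on $\mathrm{sgn}(v_j)\mathbf e_j$, and the remaining mass on $0$. By Jensen's inequality,
$$\mathrm{KL}(\mu\|\mu_0)\le\log\sum_\alpha\mu(\alpha)^2/\mu_0(\alpha)\le\log(2+4d/k)\le3\ell .$$
The second inequality in (A.1), with $h_\alpha=|\alpha^\top Z|^q/B^q$ and $x=\ell$, gives $E_\mu\mathbb P_n|\alpha^\top Z|^q\le2M+4$ for all $v$.

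Put $f=v^\top Z/\sqrt k$, so that $|f|\le B$. Let $f_m=m^{-1}\sum_{i\le m}\alpha_i^\top Z$, where the $\alpha_i$ are drawn independently from $\mu$. For each value of $Z$, the Marcinkiewicz–Zygmund inequality gives $E_\mu|f_m-f|^q\le Cm^{-q/2}E_\mu|\alpha^\top Z|^q$. Hence
$$E_\mu(\mathbb P+\mathbb P_n)\{|f_m-f|>\tau\}\le Cm^{-q/2}\tau^{-q}. \tag{A.2}$$

For $l=0,1,\dots$, let $\tau_l=2^{-l}B$ and $m_l=\lceil2^{(2-2/q)l}\rceil$. Apply the first inequality in (A.1) to the indicators of $\{|f_{m_l}|>2\tau_l\}$, with the $m_l$-fold products of $\mu$ and $\mu_0$ and with $x=(l+1)\ell$. The total failure probability so far is at most $3e^{-\ell}$. Using (A.2) on both sides, we obtain for all $v$ and $l$
$$\mathbb P\{|f|>3\tau_l\}\le2\mathbb P_n\{|f|>\tau_l\}+Cm_l^{-q/2}\tau_l^{-q}+C(m_l+l+1)\ell/n .$$

Multiply by $\tau_l^2$ and sum over $l$. The last two terms contribute at most
$$C\delta\sum_l\big\{2^{-l}+2^{-2l/q}+(l+1)4^{-l}\big\}\le C\delta .$$
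For $|y|\le B$ we have $\sum_l\tau_l^21\{|y|>3\tau_l\}\ge y^2/36$ and $\sum_l\tau_l^21\{|y|>\tau_l\}\le4y^2/3$. Therefore $\mathbb Pf^2\le96\,\mathbb P_nf^2+C\delta$.

Finally, $\mathbb P(X_j-Z_j)^2\le M\delta$, so Minkowski's inequality gives $\mathbb P\{v^\top(X-Z)\}^2\le Mk\delta$. Thus $v^\top\Sigma v\le2k\,\mathbb Pf^2+2Mk\delta$, and the lemma follows. ∎

We now prove the proposition. Take $k=Ls$ and $\ell=\Lambda(n/N)^{1/2}$. By (C3),
$$\ell/\Lambda\to\infty,\qquad s\delta=(s^r\ell/n)^{1/r}\to0. \tag{A.3}$$
Both terms defining $\Lambda$ are at least a constant multiple of $\log(e+d/s)$, so Lemma 1 applies. By (C2), w.h.p. $\|\mathbb Zv\|_n^2\ge\kappa/200$ for all unit vectors $v$ with at most $k$ nonzero entries.

Put $V_{ij}=|X_{ij}-Z_{ij}|/B$. Each $V_{ij}$ is either zero or larger than one. Hence $\sum_iEV_{ij}$, $\sum_iEV_{ij}^2$ and $\sum_iEV_{ij}^q$ are all at most $nM/B^q=M\ell$.

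For $v$ as above, $|Z_i^\top v|\le\sqrt kB$. The inequality $(z+y)^2\ge z^2-\min\{z^2,2|zy|\}$ therefore gives
$$\|\mathbb Xv\|_n^2\ge\|\mathbb Zv\|_n^2-\frac{2\delta}\ell D(v),\qquad D(v)=\sum_{i,j}\min\{k,\sqrt k|v_j|V_{ij}\}.$$
By (A.3), it suffices to show that $\sup_vD(v)=O_p(k\ell)$.

We use Bennett's (1962) inequality in the following form. If $R_i\in[0,y]$ are independent, and $\sum_iER_i$ and $\sum_iER_i^2$ are at most $M\ell$, then
$$P\Big(\sum_iR_i>M\ell+x\Big)\le\Big(\frac{eM\ell}{xy}\Big)^{x/y},\qquad x>0. \tag{A.4}$$

*Case 1: $\Lambda=(d/s)^{1/(q-1)}$.* Let $U_j=\sum_iV_{ij}$ and $U_j^+=\{U_j-(M+1)\ell\}_+$. Truncating at $y=x/q$, as in the Fuk–Nagaev inequality, gives
$$P(U_j>M\ell+x)\le\sum_iP(V_{ij}>x/q)+(eqM\ell/x^2)^q .$$
Consequently,
$$E(U_j^+)^q\le\int_\ell^\infty qx^{q-1}P(U_j>M\ell+x)\,dx\le q^qM\ell+(eqM)^q\le C\ell .$$
We have $\|v\|_1\le\sqrt k$ and $\|v\|_{q/(q-1)}\le k^{1/2-1/q}$. By Hölder's inequality,
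$$D(v)\le\sqrt k\sum_j|v_j|U_j\le(M+1)k\ell+k^{1-1/q}\Big\{\sum_{j\le d}(U_j^+)^q\Big\}^{1/q}.$$
The last term does not depend on $v$ and is $O_p\{k(\ell d/k)^{1/q}\}$. Since $d/k\le\Lambda^{q-1}\le\ell^{q-1}$, it is $O_p(k\ell)$.

*Case 2: $\Lambda=s\log(ed)/\log(es)$.* We have $\min\{k,\sqrt k|v_j|V_{ij}\}\le(1+\sqrt k|v_j|)\min\{k,V_{ij}\}$. Summing over the support of $v$ gives
$$D(v)\le2k\max_j\sum_i\min\{k,V_{ij}\}.$$
Apply (A.4) with $y=k$ and $x=e^2M\ell$. The maximum exceeds $(1+e^2)M\ell$ with probability at most $d(ek)^{-e^2M\ell/k}$. This tends to zero, because $\ell\log(ek)/k\ge(\ell/\Lambda)\log(ed)/L$. ∎

### Appendix B. Proof of Theorem 1

The next lemma is a standard union bound and needs no condition on the design.

**Lemma 2.** *Let $x_n\gg\log(ed)$. W.h.p. the following hold for all sets $S$, with $U=S\cup T$:*
$$\|(H_U-H_T)\mathcal E\|^2\le x_n|S\setminus T|,\qquad\|(H_U-H_S)\mathcal E\|^2\le x_n|S\triangle T|, \tag{A.5}$$
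$$n\log(\mathrm{SSE}_T/\mathrm{SSE}_U)\le x_n|S\setminus T|\quad\text{if }|U|\le3n/4. \tag{A.6}$$

*Proof.* Condition on $\mathbb X$. In each inequality, let $j$ be the cardinality on the right. The case $j=0$ is trivial, and for each $j\ge1$ there are at most $d^j$ distinct inequalities.

The left sides in (A.5) are $\sigma^2$ times chi-square variables with at most $j$ degrees of freedom. So each inequality fails with probability at most $(\sqrt2e^{-x_n/(4\sigma^2)})^j$.

The ratio in (A.6) is stochastically at most $1+\chi^2_{2j}/\chi^2_m$, where the two variables are independent and $m\ge n/4$. This is the reciprocal of a $\mathrm{Beta}(m/2,j)$ variable. Its moment of order $n/16$ is
$$\prod_{i=0}^{j-1}\frac{m/2+i}{m/2+i-n/16}\le2^j.$$
So (A.6) fails with probability at most $(2e^{-x_n/16})^j$. Multiplying these bounds by $d^j$ and summing over $j\ge1$ gives $o(1)$. ∎

Choose $\log(ed)\ll x_n\ll A_n$. Work on the events of Lemma 2 and of Proposition 1 with $L=3$, and on $\{\|\mathcal E\|^2\le2n\sigma^2\}$. Let $S\ne T$ with $|S|\le n/2$. Put $U=S\cup T$, $l=|S\setminus T|$ and $k=|T\setminus S|$. Since $s\le n/4$, (A.6) gives
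$$n(\mathrm{BIC}_S-\mathrm{BIC}_T)\ge n\log(\mathrm{SSE}_S/\mathrm{SSE}_U)+\tfrac34A_nl-A_nk. \tag{A.7}$$
If $l\ge2k$, then $l\ge1$, and the right side is at least $A_n/4$.

If $l<2k$, then $k\ge1$ and $|U|\le3s$. We can write $(H_U-H_S)\mathbb X\beta_0=\mathbb Xv$, where $v$ is supported on $U$ and agrees with $\beta_0$ on $T\setminus S$. Hence $\|\mathbb Xv\|^2\ge n\phi k\beta_{\min}^2$. By (A.5) and (C4),
$$\mathrm{SSE}_S-\mathrm{SSE}_U=\|(H_U-H_S)\mathbb Y\|^2\ge k\big(\sqrt{n\phi}\,\beta_{\min}-\sqrt{3x_n}\big)^2\ge8\sigma^2kA_n .$$
Also $\mathrm{SSE}_U\le2n\sigma^2$ and $4sA_n/n\le1$. The first term on the right of (A.7) is therefore at least $n\log(1+4kA_n/n)\ge2kA_n$. So the right side is at least $A_n$. ∎

### Appendix C. Proof of Theorem 2

Spiky columns were used by Lecué and Mendelson (2017) to defeat $\ell_1$ minimization, in designs where $\ell_0$ minimization still succeeds. To defeat subset selection, we tie the spikes to the rare observations that carry the signal.

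Since $s\log(ed)\ll n\le N\le s^{r+1}\log(ed)$, we have $s\to\infty$. Put
$$\theta=s^{-r},\qquad\omega=(N/n)^{1/8}\to\infty,\qquad\bar m=\omega n\theta=\Lambda/\omega^7 .$$

*Step 1: the predictors.* Let $T=\{1,\dots,s\}$, and let $u$ equal $s^{-1/2}$ on $T$ and zero elsewhere. Take independent variables $G_i\sim N(0,I_d)$, $\xi_i$ and $\zeta_{ij}$. The last two are symmetric on $\{-1,0,1\}$, with $P(\xi_i\ne0)=\theta$ and $P(\zeta_{ij}\ne0)=\rho$, where $\rho$ is chosen in Step 3.

Let $\Gamma=(\theta\rho)^{-1/q}$, with $\Gamma=0$ if $\rho=0$, and let $\gamma=\theta\rho\Gamma^2\le1/s$. Define
$$X_{ij}=\begin{cases}G_{ij}+u_j(\theta^{-1/2}\xi_i-u^\top G_i),&j\in T,\\ \sqrt{1-\gamma}\,G_{ij}+\Gamma\xi_i\zeta_{ij},&j\notin T.\end{cases} \tag{A.8}$$
Then $\Sigma=I$ and $u^\top X_i=\theta^{-1/2}\xi_i$. Moreover, $E|s^{-1/2}\theta^{-1/2}\xi_i|^q=1$ and $E|\Gamma\xi_i\zeta_{ij}|^q\le1$. So (C1) holds with $M$ depending only on $q$.

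Let $\mathcal I=\{i:\xi_i\ne0\}$. By Markov's inequality, the event $\Omega=\{|\mathcal I|\le\bar m\}$ has probability at least $1-1/\omega$.

*Step 2: a competing vector.* On $\Omega$, split $\mathcal I$ into $g=\lceil|\mathcal I|/h\rceil$ groups of size at most $h$. Say that a column $j\notin T$ *matches* a group if $\zeta_{ij}=1$ on that group and $\zeta_{ij}=0$ on the rest of $\mathcal I$. A column matches at most one group. Given $\xi$, the number of columns matching a given group is binomial, with mean at least
$$(d-s)(\rho/2)^h(1-\rho)^{\bar m}. \tag{A.9}$$

Call a group *served* if at least $J$ columns match it. For each served group, choose the first $J$ matching columns and set $b_j=\theta^{-1/2}/(\Gamma J)$ on them. Set all other $b_j$ to zero. Then $b$ is independent of the $G_i$, it has at most $gJ$ nonzero entries, and
$$\|b\|^2\le gs\rho^{2/q}/J, \tag{A.10}$$
$$X_i^\top(u-b)=-\sqrt{1-\gamma}\,G_i^\top b+\theta^{-1/2}\xi_i1\{i\text{ lies in an unserved group}\}. \tag{A.11}$$

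*Step 3: the choice of $\rho$, $h$ and $J$.* If $\bar m\ge1$, then $\Lambda\ge\omega^7$, so $d/s\to\infty$ and $d-s\ge d/2$. The applicable case below may vary with $n$.

*Case 1: $\bar m<1$.* Take $\rho=0$ and $b=0$. On $\Omega$ there are no groups.

*Case 2: $1\le\bar m\le s/\omega^3$.* Take $h=1$, $J=\lfloor s/(\omega^2\bar m)\rfloor\ge1$ and $\rho=\omega J/d$. Then $\bar m\rho\le s/(\omega d)\to0$, so (A.9) is at least $\omega J/8$. Also $gJ\le s/\omega^2$. By (A.10) and $\bar m\le\omega^{-7}(d/s)^{1/(q-1)}$,
$$\|b\|^2\le2\omega^2\bar m^2\Big(\frac s{\bar md}\Big)^{2/q}=2\omega^2\Big(\frac{\bar m^{q-1}s}d\Big)^{2/q}\le2\omega^{-5}.$$

*Case 3: $\bar m\ge1$ and $\bar m>s/\omega^3$.* Let $\Theta=\log(ed)/\log(es)$. From $\bar m\le s\Theta/\omega^7$ we get $\Theta>\omega^4$. Take $J=1$, $\rho=s^{-2q}$ and $h=\lceil4\bar m/s\rceil=o(\Theta)$. Then $g\le s/4+1\le s/2$ and $\|b\|^2\le s^{-2}$. Since $\bar m\le hs$ and $(1-\rho)^s\ge1/2$, (A.9) is at least $(d/2)(\rho/4)^h=d^{1-o(1)}$.

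In every case, $b$ has at most $s/2$ nonzero entries and $\|b\|=o(1)$ on $\Omega$. By Chebyshev's inequality, each group is unserved with conditional probability $o(1)$, uniformly on $\Omega$. Since $E|\mathcal I|=n\theta$, (A.11) gives $E\{\|\mathbb X(u-b)\|_n^21_\Omega\}\to0$. So there is a positive deterministic sequence $\eta\to0$ such that $\|\mathbb X(u-b)\|_n\le\eta$ w.h.p.

*Step 4: the coefficients.* Set $\beta_{0j}=\{A_n/(n\eta)\}^{1/2}$ for $j\in T$, so that (C4)(b) holds. Let $\tilde\beta=\|\beta_0\|b$. The vector $z=\mathbb X(\beta_0-\tilde\beta)$ is independent of $\mathcal E$, and $\|z\|^2\le\eta sA_n$ w.h.p. Since $2\mathcal E^\top z\le\|z\|^2+O_p(1)$,
$$\|\mathbb Y-\mathbb X\tilde\beta\|^2\le\|\mathcal E\|^2+2\eta sA_n+O_p(1). \tag{A.12}$$

On the other hand, $\mathrm{SSE}_T=\|\mathcal E\|^2-O_p(s)=n\sigma^2\{1+o_p(1)\}$. Hence any fit with at most $s/2$ nonzero coefficients, and with residual sum of squares at most $\|\mathcal E\|^2+o_p(sA_n)$, satisfies w.h.p.
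$$n(\mathrm{BIC}-\mathrm{BIC}_T)\le o_p(sA_n)-sA_n/2<0. \tag{A.13}$$
By (A.12), this applies to the least squares fit on the support of $b$. ∎

### Appendix D. Proof of Theorem 3

For (i), $\mathrm{SSE}_T/n\to\sigma^2$ in probability, so $\mathrm{BIC}_{\lambda_n}=\mathrm{BIC}_T+o_p(A_n/n)$. By Theorem 1, w.h.p. every admissible $\lambda$ with $\mathcal S_\lambda\ne T$ has $\mathrm{BIC}_\lambda\ge\mathrm{BIC}_T+A_n/(4n)$. This proves (i).

For (ii), note that both penalties satisfy
$$\tfrac12\min\{\lambda t,\lambda^2\}\le p_\lambda(t)\le a\lambda^2,\qquad \tfrac12\lambda1\{t\le a\lambda/2\}\le\dot p_\lambda(t)\le\lambda1\{t<a\lambda\}. \tag{A.14}$$
We compare them with the model size by random rounding, a device also used by Zhang and Zhang (2012).

Suppose that all $\nu_j>0$ and that $n\lambda^2\gg x_n\gg\log(ed)$. For $\Delta\in\mathbb R^d$, let $l(\Delta)$ be the number of its nonzero entries outside $T$, and put
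$$\Pi(\Delta)=\sum_{j\notin T}\min\{1,\nu_j|\Delta_j|/\lambda\}.$$
Independently for each $j\notin T$ with $\nu_j|\Delta_j|<\lambda$, replace $\Delta_j$ by $\mathrm{sgn}(\Delta_j)\lambda/\nu_j$ with probability $\nu_j|\Delta_j|/\lambda$, and by zero otherwise. Call the result $\Delta^*$, and let $E^*$ average over the rounding. Then
$$E^*\Delta^*=\Delta,\qquad E^*l(\Delta^*)=\Pi(\Delta),\qquad E^*\|\mathbb X\Delta^*\|_n^2\le\|\mathbb X\Delta\|_n^2+\lambda^2\Pi(\Delta). \tag{A.15}$$

On the event of Lemma 2, every $v$ satisfies
$$2|\langle\hat{\mathcal E},\mathbb Xv\rangle_n|\le2\{x_nl(v)/n\}^{1/2}\|\mathbb Xv\|_n\le\tfrac18\big\{\|\mathbb Xv\|_n^2+\lambda^2l(v)\big\}.$$
Taking $v=\Delta^*$ and averaging gives, for all $\Delta$,
$$2|\langle\hat{\mathcal E},\mathbb X\Delta\rangle_n|\le\tfrac18\|\mathbb X\Delta\|_n^2+\tfrac14\lambda^2\Pi(\Delta). \tag{A.16}$$
This inequality uses neither (C2) nor (C3).

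Now take $\lambda=(A_n/n)^{1/2}$, and work also on the event of Proposition 1 with $L=1+8a$. There all $\nu_j\ge\sqrt\phi$. Given $\mathbb X$, each $\hat\beta_j^o-\beta_{0j}$ is centered normal with variance at most $\sigma^2/(n\phi)$. By (C4), w.h.p.
$$|\hat\beta^o_j|\ge\beta_{\min}/2\quad\text{and}\quad a\lambda/\nu_j\le\beta_{\min}/4\qquad\text{for all }j\in T. \tag{A.17}$$

Let $\beta$ satisfy $Q_\lambda(\beta)\le Q_\lambda(\hat\beta^o)$. Put $\Delta=\beta-\hat\beta^o$, and let $k$ be the number of $j\in T$ with $\nu_j|\beta_j|<a\lambda$. By (A.14), (A.16) and (A.17),
$$0\ge Q_\lambda(\beta)-Q_\lambda(\hat\beta^o)\ge\tfrac78\|\mathbb X\Delta\|_n^2+\tfrac14\lambda^2\Pi(\Delta)-ak\lambda^2. \tag{A.18}$$
By (A.15), some realization of $\Delta^*$ therefore satisfies $\|\mathbb X\Delta^*\|_n^2+\lambda^2l(\Delta^*)\le8ak\lambda^2$. This vector has at most $Ls$ nonzero entries and agrees with $\Delta$ on $T$. Proposition 1 and (A.17) give
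$$\phi k\beta_{\min}^2/16\le8ak\lambda^2 .$$

Since $\lambda\ll\beta_{\min}$, this forces $k=0$. Then (A.18) shows that $\Delta$ is supported on $T$ and $\mathbb X\Delta=0$, so $\Delta=0$. Thus $\hat\beta^o$ is the unique minimizer of $Q_\lambda$, and $\mathrm{BIC}_\lambda=\mathrm{BIC}_T$. By Theorem 1, this is the smallest possible value of the criterion, and only $\hat\beta^o$ attains it. ∎

### Appendix E. Proof of Theorem 4

We use the construction of Appendix C. From $n\le s^{r+1}\log(ed)$ and $\log d=O(\log n)$ we get $\log d=O(\log s)$. So $\Theta$ is bounded, and Case 3 does not occur.

Let $\mathcal D$ be the set of $j\notin T$ with $\zeta_{ij}\ne0$ for some $i\in\mathcal I$. It contains the support of $\tilde\beta$. Also $E(|\mathcal D|1_\Omega)\le d\bar m\rho\le s/\omega$, so $|\mathcal D|=o_p(s)$.

We first control the columns outside $\mathcal D$. The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Let $\mathbb G=(G_{ij})$. Since $s\log(ed)\ll n$, a union bound shows that w.h.p. $\frac34\|v\|\le\|\mathbb Gv\|_n\le2\|v\|$ for all $v$ with at most $2s$ nonzero entries.

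Suppose that $v$ vanishes on $\mathcal D$ and has at most $s$ nonzero entries. By (A.8), $\mathbb Xv=\mathbb Gv'+(u^\top v)\theta^{-1/2}\xi$, where $v'$ has at most $2s$ nonzero entries and $\|v'\|\le\|v\|$. If $v$ is a coordinate vector, then $\|v'\|^2\ge1-1/s$ and $|u^\top v|\le s^{-1/2}$. Moreover, $\|\theta^{-1/2}\xi\|_n=O_p(1)$. Hence
$$\|\mathbb Xv\|_n\le O_p(1)\|v\|\ \text{ uniformly in such }v,\qquad\min_{j\notin\mathcal D}\nu_j\ge\tfrac12\ \text{ w.h.p.} \tag{A.19}$$

Choose $\lambda$ and $x_n$ with $\log(ed)+\eta A_n\ll x_n\ll n\lambda^2\ll A_n$. Let $\hat\beta$ be any global minimizer of $Q_\lambda$, and put $\Delta=\hat\beta-\beta_0$. By (A.12) and (A.14),
$$Q_\lambda(\hat\beta)\le Q_\lambda(\tilde\beta)\le\|\mathcal E\|_n^2+o_p(s\lambda^2). \tag{A.20}$$
All $\nu_j$ are positive almost surely, so (A.16) applies. Writing $\mathcal E=\hat{\mathcal E}+H_T\mathcal E$, we obtain
$$Q_\lambda(\hat\beta)-\|\mathcal E\|_n^2\ge\tfrac38\|\mathbb X\Delta\|_n^2+\tfrac12\sum_jp_\lambda(\nu_j|\hat\beta_j|)-2\|H_T\mathcal E\|_n^2 .$$
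The last term is $O_p(s/n)$. So $\|\mathbb X\Delta\|_n^2$ and the total penalty are both $o_p(s\lambda^2)$. In particular, only $o_p(s)$ indices have $\nu_j|\hat\beta_j|>\lambda/2$.

It remains to count the indices $j\notin\mathcal D$ with $0<\nu_j|\hat\beta_j|\le\lambda/2$. For each of them, stationarity, (A.14) and (A.19) give $|\langle\mathbb X_j,\mathcal E-\mathbb X\Delta\rangle_n|\ge\lambda/8$. Let $F$ be any set of at most $s$ such indices, and let $v$ hold the signs of these inner products on $F$ and vanish elsewhere. By (A.19) and (A.5), uniformly in $F$,
$$|F|\lambda/8\le\|\mathbb Xv\|_n\big(\|H_{F\cup T}\mathcal E\|_n+\|\mathbb X\Delta\|_n\big)=|F|^{1/2}o_p(\sqrt s\,\lambda).$$
Thus there are only $o_p(s)$ such indices, and $|\mathcal S_\lambda|=o_p(s)$.

By (A.20), $\mathrm{SSE}_\lambda\le\|\mathcal E\|^2+o_p(sA_n)$. So (A.13) gives $\mathrm{BIC}_\lambda<\mathrm{BIC}_T$ w.h.p. Every tuning parameter whose estimator has support $T$ has criterion value at least $\mathrm{BIC}_T$, and hence is not selected. ∎

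### Appendix F. Proof of Theorem 5

We verify the hypothesis of Theorem 3(i) at one grid point. Choose it so that $A_n\le n\lambda^2\le4A_n$ and $a$ is a fixed number at least $24/\phi$. Let $\ell$, $\delta$ and $\mathbb Z$ be as in the proof of Proposition 1.

We have $\nu_j^2=\|\mathbb Z_j\|_n^2+\|\mathbb X_j-\mathbb Z_j\|_n^2$. The first term has mean at most one and variance at most $B^2/n\le\delta$. The second has mean at most $M\delta$. So $P(\nu_j>2)\le C\delta$, and $T\subset\mathcal J$ w.h.p. by (A.3). By (A.5) and (A.17), w.h.p. also
$$\max_{j\in\mathcal J}|\langle\mathbb X_j,\hat{\mathcal E}\rangle_n|\le\lambda/4,\qquad\min_{j\in T}|\hat\beta_j^o|\ge2a\lambda. \tag{A.21}$$

Let $W=\sum_{j\in T}w_j^2$, so that $EW\le(1+M)s$. Choose $K$ with $s\ll K\ll1/\delta$. Then $9W\le K\le n$ w.h.p. Since $w_j\ge1$ and $\|\mathbb X_j-\mathbb Z_j\|_n\le\sqrt\delta\,w_j$, Lemma 1 with $k=K$ and the triangle inequality give, w.h.p.,
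$$\|\mathbb Xv\|_n\ge\big(\sqrt{\kappa/200}-\sqrt{K\delta}\big)\|v\|\ge\sqrt\phi\,\|v\|\quad\text{whenever }\sum_jw_j|v_j|\le3\sqrt W\|v\|. \tag{A.22}$$

Work on these events. Let $F_t$ consist of the $j\in T$ with $\dot p_\lambda(|b_j^{(t)}|)>0$ and the $j\notin T$ with $\dot p_\lambda(|b_j^{(t)}|)<\lambda/2$. We show by induction that $|F_t|\le4^{-t}W$. This holds for $F_0=T$.

Suppose that it holds for $t$. Put $\mu=2^{-t}\lambda$ and $\Delta=b^{(t+1)}-\hat\beta^o$. Compare (2.5) at $b^{(t+1)}$ and at $\hat\beta^o$, using (A.21) and $\langle\mathbb X_j,\hat{\mathcal E}\rangle_n=0$ for $j\in T$. This gives
$$\tfrac12\|\mathbb X\Delta\|_n^2+\mu\sum_jw_j|\Delta_j|\le\lambda\sum_{j\in F_t}|\Delta_j|+2\mu\sum_{j\in T}w_j|\Delta_j|\le3\mu\sqrt W\|\Delta\| .$$
So (A.22) applies to $\Delta$, and
$$\|\Delta\|\le6\mu\sqrt W/\phi,\qquad\|\mathbb X\Delta\|_n^2\le36\mu^2W/\phi. \tag{A.23}$$
By (A.14) and (A.21), every $j\in F_{t+1}$ has $|\Delta_j|\ge a\lambda/2$. Hence $|F_{t+1}|\le144\cdot4^{-t}W/(a\phi)^2\le4^{-t-1}W$, which completes the induction.

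At $t=t_n$ we have $4^{-t}W\le1/n$. So $F_t$ is empty, and (A.23) bounds both $\|\Delta\|$ and $\|\mathbb X\Delta\|_n$ by $C\lambda/\sqrt n$. By (A.21), the final iterate is nonzero on $T$. For $j\in\mathcal J\setminus T$,
$$|\langle\mathbb X_j,\mathbb Y-\mathbb Xb^{(t+1)}\rangle_n|\le\lambda/4+2\|\mathbb X\Delta\|_n<\lambda/2,$$
whereas the weight of $|b_j|$ in (2.5) is at least $\lambda/2$. The optimality conditions force $b_j^{(t+1)}=0$.

The final iterate thus has support $T$, and its residual sum of squares exceeds $\mathrm{SSE}_T$ by $n\|\mathbb X\Delta\|_n^2\le C\lambda^2=o(1)$. Theorem 3(i) now applies. ∎
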